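# THE KURAMOTO REDUCTION OF PHASE-ONLY $z^k$ NETWORKS HOLDS TO NEARLY LINEAR DEGREE AND FAILS AT SUPERLINEAR DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network with activation $z^k$ and learned embeddings can solve a separable task modulo $p$ through any of $k-1$ competing channels. Anonymous (2027) treats these as independent Kuramoto systems and predicts an acquisition time of $2p^2/k^2$. That reduction rests on an unproved equidistribution hypothesis, and its error bound is vacuous from $k\approx\sqrt p$ onwards. We determine how far it extends. We use the same idealised model: unit-modulus embeddings with uniform random initial phases, an optimal output layer, and gradient flow on the population loss of a separable linear or quadratic target. If $p/k$ exceeds every power of $\log p$, the reduction predicts the acquisition time and the winning channel with probability tending to one, and no equidistribution hypothesis is needed. If also $k\to\infty$, the time to reach any fixed loss in $(0,1)$ is $(4+o(1))\,p^2/(k^2\log k)$. Its fluctuations are Gumbel, and the position of the winner has limiting density proportional to $e^{-16z^4/5}$. The range is nearly optimal. For $p\ll k\le p^2$, with high probability no choice of phases reproduces the predicted change in the complex channel amplitudes to within a constant relative error.

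## 1 INTRODUCTION

A long plateau in the loss can conceal a race. In the phase-only model of Anonymous (2027, Appendix D), which we call the source paper, the output is a combination of the features $e^{i(l\theta_a+(k-l)\psi_b)}$. Each feature with $0<l<k$ can match a separable target once the phases align with it. All of these channels start with tiny overlaps, and the loss falls when one of them escapes. The source paper solves a single channel exactly and takes the first escape among independent copies as the acquisition time. This is the null model against which it measures the effect of the optimiser.

**The interference problem.** The channels pull on the same $2p$ phases. Two of them overlap by about $p^{-1/2}$, so adding their interactions in absolute value gives $k/\sqrt p$. The source paper reaches this bound for a central winner by assuming that the overlaps stay small along the flow (Hypothesis D.20 and Theorem D.21). It identifies that assumption as the main gap in its analysis. We show that the interactions cancel, and that the reduction is governed by $k/p$.

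**Contributions.** All statements concern the model of Section 2 and hold with probability tending to one or in distribution.

- **Decoupling to nearly linear degree.** If $p/k$ exceeds every power of $\log p$, the coupled flow acquires the target at the time, and through the channel, that the reduction predicts (Theorem 1). This includes every $k\le p^{1-\eta}$ with $\eta>0$ fixed.
- **The exact speed-up from degree.** In that range, as $k\to\infty$, we prove matching upper and lower bounds of $(4+o(1))p^2/(k^2\log k)$ on the acquisition time, and find the joint limit law of the time and the winner (Theorem 2).
- **A lower bound that ends the reduction.** For $p\ll k\le p^2$, the predicted complex amplitudes are far from every attainable configuration (Theorem 3). The obstruction is a rank bound, so it applies to every optimiser.

## 2 SETUP

Let $p$ be an odd prime and let $k\ge2$ depend on $p$. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one. Norms without a subscript are Euclidean norms, or the corresponding operator norms.

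**Targets and flow.** The target is $T(a,b)=e^{i\gamma_a}e^{i\gamma'_b}$ on $(\mathbb Z_p)^2$, where

$$\Big|\sum_a e^{ij\gamma_a}\Big|\le\sqrt p,\qquad \Big|\sum_b e^{ij\gamma'_b}\Big|\le\sqrt p\qquad(1\le j<p).\tag{1}$$

By Gauss's evaluation of quadratic sums, this covers $ma+nb$ with $m,n\not\equiv0$, as well as $a^2+b$, $a+b^2$ and $a^2+b^2$. The loss is

$$\mathcal L(\theta,\psi)=\min_{c\in\mathbb C^{k+1}}\frac1{p^2}\sum_{a,b}\Big|\sum_{l=0}^k c_l\,e^{i(l\theta_a+(k-l)\psi_b)}-T(a,b)\Big|^2 .$$

The phases start at independent uniform values $\theta^0,\psi^0$ and follow the gradient flow of $\mathcal L$ in time $t$. This is Assumption D.1 of the source paper. We keep the full Gram matrix of the features throughout.

**Amplitudes.** Put $\alpha_l=l/k$, $\beta_l=1-\alpha_l$ and

$$x_l=p^{-1/2}\sum_a e^{i(\gamma_a-l\theta_a)},\qquad y_l=p^{-1/2}\sum_b e^{i(\gamma'_b-(k-l)\psi_b)},\qquad X=(x_l,y_l)_{l=0}^k .$$

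Fix $\varepsilon\in(0,1)$. The *acquisition time* $\tau_{\rm acq}$ is the first time at which $\mathcal L\le\varepsilon$. The *winner* is the channel that maximises $|x_ly_l|$ at that time.

**The reduction.** Dots denote derivatives in the rescaled time $s=k^2t/p^2$. Before saturation, the reduction keeps each argument fixed and evolves each channel separately (source paper, Lemma D.8 and equation (6)):

$$\dot x_l=\alpha_l^2|y_l|^2x_l,\qquad \dot y_l=\beta_l^2|x_l|^2y_l .\tag{2}$$

Let $\Xi(s)$ solve (2) with $\Xi(0)=X(0)$. The quantities $v=\beta_l^2|x_l|^2$ and $v'=\alpha_l^2|y_l|^2$ satisfy $\dot v=\dot v'=2vv'$. Hence $v-v'$ is conserved, and $\log(v/v')$ moves linearly to zero. A channel with $0<l<k$ therefore blows up at

$$s_l=\frac1{2\,\mathrm{LM}\big(\beta_l^2|x_l(0)|^2,\ \alpha_l^2|y_l(0)|^2\big)},\qquad \mathrm{LM}(v,v')=\frac{v-v'}{\log v-\log v'} .\tag{3}$$

This is the closed form in Theorem D.15 of the source paper. The end channels have $s_0=s_k=\infty$. Write $s_*=\min_l s_l$, attained at $l_*$.

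## 3 THE REDUCTION HOLDS TO NEARLY LINEAR DEGREE

**Theorem 1.** *Suppose that*

$$\log(p/k)/\log\log p\to\infty .\tag{4}$$

*Then, with high probability, the winner is $l_*$, and*

$$\Big|\frac{k^2\tau_{\rm acq}}{p^2s_*}-1\Big|\le(k/p)^{1/4},\qquad \sup_{s\le s_*/2}\|X(s)-\Xi(s)\|_\infty\le(k/p)^{1/4}.$$

*(Proof: Appendices A.2–A.5.)*

The prediction does not depend on $\varepsilon$, so the loss passes from near one to near zero in a vanishing fraction of the waiting time.

*Proof sketch.* Relabelling the residues lets us treat the target phases as random while holding the initial phases fixed. The interference on one channel changes sign when all target phases on its side are shifted by $\pi$. It is also a Lipschitz function of the target phases, with a constant that is small when $k\ll p$. Concentration therefore makes it small for every channel at once. This argument controls a clipped flow in which no channel blows up. We compare the true flow with the clipped one until the leader dominates all other channels together. A Möbius map then describes the remaining motion. □

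For fixed $k$, the conditional rate in the source paper is better than ours. Theorem 1 removes the condition and extends the range. For $k\to\infty$, Hypothesis D.20 with a uniform constant already fails at initialisation, since it bounds the maximum of unboundedly many asymptotically independent Gaussians.

## 4 THE ACQUISITION LAW AND THE END OF THE REDUCTION

### 4.1 What degree buys

Define

$$\lambda_k=\log k+\tfrac14\log\log k+\log c_*,\qquad c_*=\tfrac12\sqrt{3\pi}\;5^{1/4}\,\Gamma(5/4)\approx2.08,$$

and let $\varrho$ be the probability density proportional to $e^{-16z^4/5}$.

**Theorem 2.** *Assume (4), and let $l_{\rm win}$ be the winner.*

*(i) If $k\to\infty$, then*

$$\Big(\frac{4p^2}{k^2\tau_{\rm acq}}-\lambda_k,\ \ (\log k)^{1/4}\Big(\frac{l_{\rm win}}k-\frac12\Big)\Big)$$

*converges in law to a pair of independent variables. The first has distribution function $\exp(-e^{-t})$, and the second has density $\varrho$. In particular, $\tau_{\rm acq}=(4+o(1))p^2/(k^2\log k)$ in probability.*

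*(ii) If $k$ is fixed, $k^2\tau_{\rm acq}/p^2$ converges in law to a variable whose upper tail is asymptotic to $C_kt^{-2(k-1)}$, with $C_k>0$.*

*(Proof: Appendices A.1 and A.6.)*

Corollary D.16 of the source paper obtains $2p^2/k^2$ by giving every initial amplitude its typical size. The winner is instead an extreme value, which supplies the logarithm. Part (ii) also corrects the statement there that taking the minimum over channels leaves the tail index at 2.

The quartic law has a simple cause. Optimising over the position of the channel produces the power mean of order $1/3$, while (3) involves the logarithmic mean. These two means agree through third order at equal arguments.

### 4.2 Where the reduction ends

**Theorem 3.** *There are absolute constants $c,C>0$ such that, if $k/p\to\infty$ and $k\le p^2$, then with high probability*

$$\inf_{\theta,\psi\in\mathbb R^p}\|X(\theta,\psi)-\Xi(s_*/2)\|\ge\frac{c\sqrt k}{\log k},\qquad\text{while}\qquad \|X(0)-\Xi(s_*/2)\|\le\frac{C\sqrt k}{\log k}.$$

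*(Proof: Appendix A.7.)*

Thus no motion of the phases approximates the prediction much better than standing still. Under (4), by contrast, Theorem 1 gives an error of $o(\sqrt k/\log k)$. The restriction $k\le p^2$ loses nothing: for $k+1\ge p^2$, the features almost surely interpolate every target at initialisation.

*Proof sketch.* The sequence $(x_l)$ is a sum of $p$ exponentials, so its Hankel matrix has rank at most $p$. Equation (2) adds a term involving $x_l(|y_l|^2-1)$, whose Hankel matrix is far from every matrix of rank $O(p)$. □

## 5 COMPARISON WITH THE REPORTED SIMULATIONS

Appendix D.7 of the source paper reports median step counts for this model at $p=97$ and step size $0.5$. The table converts them to $k^2\tau_{\rm acq}/p^2$. The last row inserts the Gumbel median into Theorem 2(i).

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| reported median | 3.04 | 2.06 | 1.62 | 1.58 | 1.42 |
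| typical-amplitude prediction | 2.00 | 2.08 | 2.00 | 2.03 | 2.00 |
| $4/(\lambda_k-\log\log2)$ | 2.35 | 1.80 | 1.56 | 1.41 | 1.32 |

These degrees are too small to test an asymptotic theorem. They do show the downward drift that the extreme-value law predicts.

## 6 RELATED WORK

**Phase dynamics.** The model, the single-channel solution and formula (3) are due to Anonymous (2027). The underlying architecture also appears in Kam et al. (2026). Like the source paper, we use the Möbius description of identical oscillators (Watanabe & Strogatz, 1994; Marvel et al., 2009) and its moment closure (Ott & Antonsen, 2008). He et al. (2026) study a competition between frequencies, decided at initialisation, in real networks for modular addition.

**Many competing directions.** Related races occur in multi-spiked tensor PCA (Ben Arous et al., 2024) and in learning orthogonal teachers (Ren et al., 2025). Sharan & Valiant (2017) analyse the tensor power method with nearly linearly many random components, and Wu & Zhou (2023) prove lower bounds for it in the overcomplete case. Those components are orthogonal or independently drawn. Here all channels are functions of the same moving phases.

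**Methods.** Concentration for a flow that is Lipschitz only on a good set is used for spin glasses by Ben Arous et al. (2006). Our treatment of the initial amplitudes follows work on maxima of periodograms (Davis & Mikosch, 1999; Lin & Liu, 2009). The inequality between the logarithmic mean and the power mean of order $1/3$ is due to Lin (1974).

## 7 DISCUSSION

On the scale $k=p^\nu$ with $0\le\nu\le2$, the reduction holds for $\nu<1$ and fails for $\nu>1$. Below that threshold, interference changes neither the leading acquisition time nor its fluctuation law.

Theorem 3 concerns the predicted complex amplitudes. We do not determine whether the flow still acquires the target when $k\gg p$, and we do not cover the window around $k=p$ left open by (4). Our acquisition criterion is a fixed population loss. Decoded accuracy, subsampling, free moduli and AdamW lie outside the results.

## REPRODUCIBILITY STATEMENT

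Appendix A contains the full proofs. No new experiments were run.

## A PROOFS

Write $L=\log p$. By passing to subsequences, we may assume that $k$ is constant or tends to infinity. Formulas given for $\theta,\gamma,x$ have counterparts for $\psi,\gamma',y$, with $l$ replaced by $k-l$.

### A.1 The race between independent channels

In this subsection $x_l,y_l$ denote initial values. For $0<l,m<k$ they are centred, with $\mathbb E x_l\bar x_m=\mathbf 1_{l=m}$ and $\mathbb E x_lx_m=0$, and the two sides are independent. Hoeffding's inequality gives

$$\Pr(|x_l|^2>t)\le4e^{-t/4}\qquad(1\le l\le k),\tag{5}$$

and (1) gives $|x_0|\le1$. By the Lindeberg theorem and (5), any fixed number of distinct interior channels converge in law and in moments to independent standard complex Gaussians. The convergence is uniform in the choice of channels.

For rare events we use the following theorem of Zaitsev (1987). Let $S$ be a sum of independent centred vectors in $\mathbb R^n$, each of norm at most $b$, and let $S'$ be a centred Gaussian vector with the same covariance. For every Borel set $A$, with $r$-neighbourhood $A^r$,

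$$\Pr(S\in A)\le\Pr(S'\in A^r)+C_ne^{-r/(C_nb)},$$

and the same holds with $S,S'$ exchanged.

**Lemma A.1.** *Let $k\to\infty$ with $k\le p^2$, and put $\Lambda_l=4/s_l$. The points $\big(\Lambda_l-\lambda_k,\ (\log k)^{1/4}(\alpha_l-\frac12)\big)$, $0<l<k$, converge on every $(t_0,\infty)\times\mathbb R$ to a Poisson process of intensity $e^{-t}\varrho(z)\,dt\,dz$.*

*Proof.* First take independent Gaussian amplitudes, so that their squared moduli are standard exponentials. Put $d=\frac12\log(\beta^2|x|^2/\alpha^2|y|^2)$. A change of variables gives $(\Lambda,d)$ the density

$$\frac{\Lambda}{32\alpha^2\beta^2}\Big(\frac d{\sinh d}\Big)^2e^{-\Lambda I(\alpha,d)},\qquad I(\alpha,d)=\frac d{8\sinh d}\Big(\frac{e^d}{\beta^2}+\frac{e^{-d}}{\alpha^2}\Big).\tag{6}$$

For fixed $d$, the minimum of $I$ is $d\cosh^3(d/3)/\sinh d$, attained at $\alpha(d)=\frac12(1-\tanh\frac d3)$. Moreover,

$$\cosh^3\frac d3-\frac{\sinh d}d=\sum_{n\ge2}\Big(\frac{1+3^{1-2n}}4-\frac1{2n+1}\Big)\frac{d^{2n}}{(2n)!}=\frac{d^4}{405}+\cdots,$$

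and all these coefficients are positive. Thus $I\ge1$, with equality only at $(\frac12,0)$. Near that point,

$$I=1+(1+o(1))\big(d^4/405+12(\alpha-\alpha(d))^2\big).$$

Take $\lambda=\lambda_k+t$. Since $\mathrm{LM}(1,v)\to0$ as $v\to0$, a channel with $\min(\alpha,\beta)$ below a small absolute constant can have $\Lambda>\lambda$ only if a squared modulus exceeds $2\lambda$. These channels contribute $O(ke^{-2\lambda})=o(1)$ points in expectation.

For the other channels, $I\ge|d|/4$ controls large $d$. The sum over $l$ may be replaced by an integral because $\lambda/k\to0$. Laplace's method then gives

$$\sum_l\Pr(\Lambda_l>\lambda)\sim k\cdot\frac\lambda2e^{-\lambda}\cdot\sqrt{\frac\pi{12\lambda}}\cdot2\Gamma(5/4)\Big(\frac{405}\lambda\Big)^{1/4}=kc_*\lambda^{1/4}e^{-\lambda}\to e^{-t}.$$

In this integral $d$ has scale $\lambda^{-1/4}$, and $\alpha-\frac12=-d/6+O(\lambda^{-1/2})$. Since $6^4/405=16/5$, restricting the second coordinate to an interval multiplies the limit by the $\varrho$-measure of that interval. Each individual probability tends to zero uniformly, because $I\ge1$ says that

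$$\Lambda_l\le|x_l|^2+|y_l|^2.\tag{7}$$

By independence, the joint factorial moments of counts in disjoint rectangles converge to the Poisson ones.

Now take the actual amplitudes, and fix $n$ distinct channels. Discard the event that one of their squared moduli exceeds $4(n+1)\log k$. It has probability $O(k^{-n-1})$ in both models. On the remaining set, $\Lambda_l\ge\frac12\log k$ forces both arguments of LM into $[c_n\log k,C_n\log k]$. A perturbation of size $p^{-1/4}$ therefore changes $\Lambda_l$ by $o(1)$.

Zaitsev's theorem, with $r=p^{-1/4}$ and $b=O(p^{-1/2})$, compares the joint probabilities in both directions. It costs an $o(1)$ shift of the thresholds and an error $O(k^{-n-1}+e^{-c_np^{1/4}})$. Summing over at most $k^n$ tuples leaves the limiting factorial moments unchanged. □

**Lemma A.2.** *Let $k\le p^2$. For every $\eta>0$ there is $B$ such that, for large $p$, with probability at least $1-\eta$,*

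$$\|X(0)\|_\infty^2\le B\log k,\qquad \frac2{B\log k}\le s_*\le\frac B{\log k},\qquad \min_{l\ne l_*}s_l\ge s_*+L^{-3}.\tag{8}$$

*If $k\to\infty$, then $B=5$ works with high probability. On (8) there are $\alpha_0,C>0$, depending only on $B$, such that $\alpha_{l_*},\beta_{l_*}\ge\alpha_0$ and*

$$|\Xi_l(s)|^2\le C\Big(\log k+\frac1{s_l-s}\Big)\qquad\text{for all $l$ and all } s<\min(s_l,\,2B/\log k).\tag{9}$$

Here and below, $\alpha_0$ denotes this constant.

*Proof.* The bounds (8) follow from (5), (7) and Lemma A.1. For constant $k$, use the central limit theorem and the continuous law (6) in place of Lemma A.1.

Let $s\le2B/\log k$. While $|x_l(s)|^2\le2B\log k$, equation (2) gives $|y_l(s)|^2\le Be^{8B^2}\log k$, and hence

$$|x_l(s)|^2\le B\log k\cdot\exp(4\alpha_l^2B^2e^{8B^2}).$$

If $\alpha_l<\alpha_0(B)$, this is strictly below $2B\log k$, so both bounds persist and the channel cannot win. The case $\beta_l<\alpha_0$ is symmetric. In every other channel, $\min(v,v')\le\mathrm{LM}(v,v')=1/(2(s_l-s))$ and $|v-v'|\le B\log k$, which gives (9). □

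### A.2 The flow in displacement coordinates

Assume (4) until the end of Appendix A.5. Put

$$\delta=(k/p)^{1/3},\qquad K=L^2,\qquad W=\sqrt{\log(1/\delta)\log L}.$$

Then $\log L=o(W)$, and $L^Ce^{CW}=\delta^{-o(1)}$ for every fixed $C$.

Write $\theta_a=\theta_a^0+u_a/k$, and let $U\in\mathbb R^{2p}$ collect the displacements of both sides. Let $\Gamma=(\gamma,\gamma')$, viewed in the flat torus $(\mathbb R/2\pi\mathbb Z)^{2p}$. Complex vector spaces carry their real inner products. Put $z_{al}=e^{i(\gamma_a-l\theta_a)}$ and $J=\partial X/\partial U$. Then

$$(Jf)_l=-\frac{i\alpha_l}{\sqrt p}\sum_az_{al}f_a,\qquad (J^{\mathsf T}g)_a=\operatorname{Im}\big(e^{i\gamma_a}\Phi_g(\theta_a)\big),\qquad \Phi_g(t)=\frac1{\sqrt p}\sum_l\alpha_l\bar g_le^{-ilt}.$$

The norm $\|\Phi_g\|_\infty$ is the maximum over $t$ and over both sides.

Let $P_c(t)=\sum_lc_le^{ilt}$. The Gram matrix $M$ of the features is given by

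$$c^\dagger Mc=p^{-2}\sum_{a,b}|P_c(\theta_a-\psi_b)|^2,\qquad M_{lm}=r_{m-l}\overline{r'_{m-l}},$$

where $r_n=p^{-1}\sum_ae^{in\theta_a}$ and $r'_n=p^{-1}\sum_be^{in\psi_b}$. Let $F(U,c)=\nabla_U(c^\dagger Mc)$, with $c$ held fixed.

A *state* is a triple $(U,\Gamma,Z)$, where $Z=(x_l,y_l)_l$ is an arbitrary amplitude vector. For a state, define

$$q_l=x_ly_l,\qquad c=M^{-1}q,\qquad g=(2c_l\bar y_l,\,2c_l\bar x_l)_l,\qquad V=J^{\mathsf T}g-F(U,c),$$

$$N(Z)=(2|y_l|^2x_l,\,2|x_l|^2y_l)_l,\qquad D=\operatorname{diag}(\alpha_l^2/2,\,\beta_l^2/2),\qquad E=JV-DN(Z).$$

When $Z=X(U,\Gamma)$, we have $p^2(1-\mathcal L)=\max_c(2\operatorname{Re}c^\dagger q-c^\dagger Mc)$. The gradient flow is therefore $\dot U=V$. For any choice of $Z$, the equation $\dot U=V$ implies

$$\dot X=DN(Z)+E.$$

Equation (2) reads $\dot\Xi=DN(\Xi)$, so $E$ is the interference.

**Sampling.** Let $\mathcal T$ be the span of the functions $e^{i(j\gamma+n\theta)}$ with $|j|\le L$ and $|n|\le Lk$. Given $\theta^0,\psi^0$, call $\Gamma$ *regular* if, on both sides,

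$$\Big|\frac1p\sum_a|f(\gamma_a,\theta^0_a)|^2-\|f\|_{L^2}^2\Big|\le\delta\|f\|_{L^2}^2\qquad(f\in\mathcal T),$$

where $L^2$ refers to Haar probability measure. The corresponding bound for inner products follows.

**Lemma A.3.** *The target is regular with high probability.*

*Proof.* The empirical Gram matrix of $\mathcal T$ has order $n=O(L^2k)$. It is a sum of $p$ independent positive semidefinite matrices of norm $n/p$. By (1), its mean is within $2L/\sqrt p\le\delta/4$ of the identity. The matrix Chernoff inequality (Tropp, 2015) bounds the probability that the sum is not within $\delta$ of the identity by $2ne^{-c\delta^2p/n}$. Here $\delta^2p/n\ge c/(\delta L^2)$ exceeds every power of $L$. □

From now on, fix initial phases for which some $\Gamma$ is regular. Let $f$ be a trigonometric polynomial of degree at most $k$, and let $u,\tilde u$ be bounded by $R$. Taylor's series and $\|f^{(j)}\|_{L^2}\le k^j\|f\|_{L^2}$ give

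$$\Big(\frac1p\sum_a|f(\theta^0_a+u_a/k)-f(\theta^0_a+\tilde u_a/k)|^2\Big)^{1/2}\le2e^R\|u-\tilde u\|_\infty\|f\|_{L^2}.\tag{10}$$

The same holds under Haar measure when the displacements are functions of $(\gamma,\theta)$.

Let $\mu$ be the larger of $\|(r_{m-l})_{l,m}-I\|$ and its counterpart for $\psi$. Whenever $\mu\le\frac14$, the following facts hold.

- **(F1)** The matrix $p^{-1/2}(z_{al})$ has norm at most 2. So do $J$ and $\partial X/\partial\Gamma$. The derivative of $(r_n)_{n=1}^k$ in $U$ has norm at most $2p^{-1/2}$.
- **(F2)** We have $\sum_{n=1}^k|r_n|^2\le\mu^2$. By Cauchy–Schwarz, $M-I$ has absolute row sums at most $2\mu^2$. Hence $M^{-1}-I$ has norm at most $4\mu^2$ on both $\ell^2$ and $\ell^\infty$.
- **(F3)** We have $\|F\|_\infty\le2\mu\|c\|^2/p$ and $\|\partial F/\partial U\|\le C\|c\|^2/p$. Also, $\|F(U,c)-F(U,\tilde c)\|_\infty\le C(\|c\|+\|\tilde c\|)\|c-\tilde c\|/p$.

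To see (F3), note that $pF_a$ is twice the real part of the empirical inner product of $k^{-1}P_c'(\theta_a-\cdot)$ and $P_c(\theta_a-\cdot)$. Under Haar measure this real part is zero. This gives the first and third bounds. The second follows by applying Cauchy–Schwarz to the absolute row sums of the Hessian.

On the cube $\|U\|_\infty\le2\delta$, inequality (10) gives

$$\mu\le C\delta,\qquad\text{and}\qquad\|JJ^{\mathsf T}-D\|\le C\delta\ \text{ if $\Gamma$ is regular}.\tag{11}$$

The second bound uses $\|\operatorname{Im}(e^{i\gamma}f(\theta))\|_{L^2}^2=\frac12\|f\|_{L^2}^2$.

**Lemma A.4.** *Take two states with $\|U\|_\infty,\|\tilde U\|_\infty\le2\delta$ and $\|Z\|,\|\tilde Z\|\le\delta\sqrt p$. Put*

$$m=1+\|Z\|_\infty+\|\tilde Z\|_\infty,\qquad \Delta=\|U-\tilde U\|+\operatorname{dist}(\Gamma,\tilde\Gamma)+\|Z-\tilde Z\|.$$

*Then $\|c-\tilde c\|\le Cm\Delta$ and $\|g-\tilde g\|\le Cm^2\Delta$. If also $\Gamma$ is regular and $\|\Phi_{\tilde g}\|_\infty\le\delta$, then*

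$$\big\|V-\tilde V-J^{\mathsf T}(N(Z)-N(\tilde Z))\big\|+\|E-\tilde E\|\le C\delta m^2\Delta .$$

*Proof.* We have $\|q-\tilde q\|\le Cm\Delta$, and $q,\tilde q,c,\tilde c$ have norm at most $2m\delta\sqrt p$. Facts (F1) and (F2) give $\|M^{-1}-\tilde M^{-1}\|\le C\delta p^{-1/2}\Delta$. Hence

$$\|(c-q)-(\tilde c-\tilde q)\|\le C\delta^2m\Delta,\qquad \|\tilde c-\tilde q\|_\infty\le C\delta^2m^2 .$$

It follows that $g-\tilde g=N(Z)-N(\tilde Z)+O(\delta^2m^2\Delta)$. Since $\|N(Z)-N(\tilde Z)\|\le Cm^2\Delta$, the first two claims hold.

By (F3), $\|F-\tilde F\|\le C\delta m^2\Delta$. Bernstein's inequality $\|\Phi'\|_\infty\le k\|\Phi\|_\infty$ gives $\|(J-\tilde J)^{\mathsf T}\tilde g\|\le C\delta\Delta$. This proves the estimate for $V-\tilde V$.

Differentiating $Jf$ along a segment and using (F1) gives $\|(J-\tilde J)f\|\le C\|f\|_\infty\Delta$. Apply this to $f=\tilde V$, which satisfies $\|\tilde V\|_\infty\le C\delta m^2$. The identity $JV-\tilde J\tilde V=J(V-\tilde V)+(J-\tilde J)\tilde V$ and (11) now give the estimate for $E-\tilde E$. □

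### A.3 The interference cancels

The initial phases are independent and identically distributed. Permuting the entries of $\gamma$ or $\gamma'$ therefore leaves the joint law of the amplitude and loss trajectories unchanged. We take both permutations uniformly at random, independently of each other and of the initial phases.

**Lemma A.5.** *Let $\iota$ add $\pi$ to every target phase on one side. Let $\Omega$ be an $\iota$-invariant measurable subset of the torus, and let $f:\Omega\to\mathbb C$ be $b$-Lipschitz with $f\circ\iota=-f$. Then the permuted target satisfies*

$$\Pr\big(\Gamma\in\Omega,\ |f(\Gamma)|>CLb\big)\le Ce^{-cL^2}.$$

*Proof.* Treat the real and imaginary parts separately. Extend $f$ to a $b$-Lipschitz function on the torus, and replace it by $(f-f\circ\iota)/2$. The extension has Haar mean zero. For a Haar-distributed $\Gamma^*$, concentration of Lipschitz functions (Ledoux, 2001) gives $\Pr(|f(\Gamma^*)|>Lb)\le2e^{-cL^2}$. The constant is absolute, since Haar measure is the image of Gaussian measure under a coordinatewise Lipschitz map.

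On each side, arrange the given target phases in the same order in $[0,2\pi)$ as the coordinates of $\Gamma^*$. This produces the required random permutations. By (1) and the Erdős–Turán inequality, the target phases have discrepancy at most $C(p^{-1}+\sum_{j<p}j^{-1}p^{-1/2})\le CL/\sqrt p$. By the Dvoretzky–Kiefer–Wolfowitz inequality, so do the coordinates of $\Gamma^*$, except with probability $Ce^{-cL^2}$. Corresponding order statistics then differ by at most $CL/\sqrt p$, so $\operatorname{dist}(\Gamma,\Gamma^*)\le CL$. □

Let $\Pi$ project each complex coordinate onto the disc of radius $K$. The *clipped flow* is $\dot U=V$ with $Z=\Pi X(U,\Gamma)$ and $U(0)=0$. We mark its quantities with hats. Let $\hat\Xi$ solve $d\hat\Xi/ds=DN(\Pi\hat\Xi)$ from $X(0)$.

**Proposition A.6.** *With high probability, the clipped flow exists up to the time $\sigma$ at which $\int_0^\sigma(1+\|\Pi\hat X\|_\infty)^2\,ds=W$. On $[0,\sigma]$ it satisfies*

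$$\|\hat U\|_\infty\le\delta,\qquad\|\Phi_{\hat g}\|_\infty\le\delta,\qquad\|\hat E\|_\infty+\|\hat X-\hat\Xi\|_\infty\le\delta^{1-o(1)} .$$

*Proof.* Condition on the initial phases. Let $\Omega_s$ be the set of regular $\Gamma$ for which the first two bounds hold on $[0,s]$ and the integral up to $s$ is at most $W$. Clipped vectors have norm at most $K\sqrt{2k+2}\le\delta\sqrt p$, so Lemma A.4 applies to any two trajectories from $\Omega_s$.

By Grönwall's inequality, $\Gamma\mapsto\hat U(s)$ is $Ce^{CW}$-Lipschitz on $\Omega_s$. Lemma A.4 then gives two further Lipschitz bounds on $\Omega_s$:

- each coordinate of $\hat E(s)$ has constant $\delta^{1-o(1)}$;
- each value $\Phi_{\hat g(s)}(t)$ has constant $\sqrt{k/p}\;\delta^{-o(1)}=\delta^{3/2-o(1)}$.

Adding $\pi$ to $\gamma$ negates $x,q,c$ and the $x$-components of $g$ and $E$. It leaves $V$ and regularity unchanged. Thus $\Omega_s$ is invariant, and Lemma A.5 applies to all these functions. For the $y$-components, shift $\gamma'$ instead.

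At time zero the bound on $\Phi$ needs no restriction to $\Omega_0$, because the estimate for $g-\tilde g$ in Lemma A.4 does not use it. Thus $\Gamma\in\Omega_0$ with high probability.

Take a union bound over all coordinates, a grid of mesh $1/k$ in $t$, and a grid of mesh $p^{-2}$ in $s\le W$. Bernstein's inequality fills the gaps in $t$. Lemma A.4 and $\|\hat V\|\le C\sqrt p$ fill the gaps in $s$. With high probability, as long as $\Gamma\in\Omega_s$,

$$\|\hat E(s)\|_\infty\le\delta^{1-o(1)},\qquad\|\Phi_{\hat g(s)}\|_\infty\le\delta^{3/2-o(1)}.$$

By (F3), the second bound also holds for $\|\hat V\|_\infty$, and by integration for $\|\hat U\|_\infty$. Hence only the integral condition can end membership in $\Omega_s$.

Finally, while $\|\hat X-\hat\Xi\|_\infty\le1$, this distance grows at rate at most

$$C(1+\|\Pi\hat X\|_\infty)^2\|\hat X-\hat\Xi\|_\infty+\|\hat E\|_\infty .$$

Grönwall's inequality bounds it by $We^{CW}\delta^{1-o(1)}=\delta^{1-o(1)}$. □

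### A.4 Two lemmas about the leader

Fix a channel $l$ with $\alpha=\alpha_l$ and $\beta=\beta_l$ both at least $\alpha_0$. Write $\rho=|x_l|$, $\rho'=|y_l|$ and $h=\rho+\rho'$. Both $\rho$ and $\rho'$ are at most $\sqrt p$. Call the channel *balanced* if $\min(\rho,\rho')\ge\frac{\alpha_0}4\max(\rho,\rho')>0$.

**Lemma A.7.** *There are $\eta_0,c_0>0$, depending only on $\alpha_0$ and $\varepsilon$, with the following property. Suppose that the channel starts balanced, that $\min(\rho,\rho')\le(1-\varepsilon/4)\sqrt p$, and that*

$$\big|\dot\rho-\alpha^2\rho\rho'^2(1-\rho^2/p)\big|+\big|\dot\rho'-\beta^2\rho^2\rho'(1-\rho'^2/p)\big|\le\eta_0h^3 .$$

*Then it stays balanced and $\dot h\ge c_0h^3$, for as long as these inequalities hold.*

*Proof.* At $\rho=\alpha_0\rho'/4$ we have $\rho^2/p\le1/16$. The main terms then give $\frac d{ds}\log(\rho/\rho')\ge\frac78\alpha_0^2\rho'^2$, which dominates the error for small $\eta_0$. The other boundary is symmetric. Balance gives $\rho,\rho'\ge\alpha_0h/8$. Both main terms are nonnegative, and one is at least $\alpha_0^2(\alpha_0h/8)^3\varepsilon/4$. □

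Write $\langle\cdot\rangle$ for an average over $a$, and put $w_a=\gamma_a-l\theta_a^0$. Let $\chi$ be the largest, over both sides, of

$$\mu,\qquad\Big(\sum_{m\ne l}|\langle z_mz_l\rangle|^2\Big)^{1/2},\qquad|\langle z_l^2\rangle-\langle z_l\rangle^2| .$$

**Lemma A.8.** *Let $\Gamma$ be regular and let $R$ be fixed. Suppose that, on each side, $\alpha u_a=\varphi(w_a)+e_a$, where $\|e\|_\infty\le1$ and $\varphi$ is $2\pi$-periodic with $|\varphi|,|\varphi'|\le R$. Suppose also that $e^{iw}\mapsto e^{i(w-\varphi(w))}$ extends to an automorphism of the disc. Then $\chi\le C\|e\|_\infty+o(1)$, uniformly in $l$ and $\varphi$, with $C=C(R,\alpha_0)$.*

*Proof.* First compute under Haar measure, with $e=0$. The variables $w=\gamma-l\theta$ and $\theta'=\theta+\varphi(w)/l$ are independent and uniform. Moreover, $z_l=e^{i(w-\varphi(w))}$ and $z_m=z_le^{i(l-m)\theta'}$. The first two quantities defining $\chi$ therefore vanish. The third vanishes by the mean value property of the automorphism and of its square.

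All three quantities are controlled by inner products of functions $e^{ij\gamma}f(\theta')$, where $|j|\le1$, $\deg f\le k$ and $\|f\|_{L^2}=1$. For the second quantity this uses duality in $m$. It remains to compare the empirical and Haar inner products.

Fix $\eta>0$. By (10), dropping $e$ costs $C\|e\|_\infty$. Replacing $\varphi$ by a uniformly close trigonometric polynomial, of degree bounded in terms of $R$ and $\eta$, costs $C\eta$ in both norms. Truncating the Taylor series of $f$ after boundedly many terms costs another $C\eta$. For large $p$ the resulting functions lie in $\mathcal T$, where the two inner products differ by at most $C\delta$. Let $\eta\to0$. □

### A.5 Theorem 1

*Proof.* Work on (8) and on the events of Lemma A.3 and Proposition A.6. Take $l=l_*$, and let $\perp$ denote the coordinates of all other channels. Constants may depend on $B$ and $\varepsilon$, but not on the small constant $\kappa$, which is chosen last.

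**Stage 1: the plateau.** Let $s_1$ be the time at which the larger amplitude of $\Xi_l$ reaches $K/2$. By (9), $0<s_*-s_1\le CK^{-2}$, so $s_1\ge s_*/2$. Put $s_1^+=s_1+5/(c_0K^2)$.

By (8) and (9), $\|\hat\Xi^\perp\|_\infty\le CL^{3/2}=o(K)$ on $[0,s_1^+]$. Also,

$$\int_0^{s_1^+}(1+\|\Pi\hat\Xi\|_\infty)^2ds\le C+C\int_0^{s_*}\min\Big(K^2,\frac1{s_*-s}\Big)ds\le C\log L=o(W).$$

Proposition A.6 therefore gives $\sigma>s_1^+$. On $[0,s_1]$ no clipping occurs, so the true flow equals the clipped flow and $\|X-\Xi\|_\infty\le\delta^{1-o(1)}$. This proves the second bound of the theorem. At time $s_1$ the leader is balanced, because $|v-v'|=O(L)=o(K^2)$.

**Stage 2: the leader overtakes the bulk.** Put $h_2=\delta\sqrt p/L^2$, so that $K\sqrt k=o(h_2)$. Continue from $s_1$ while $s\le s_1^+$, $K/3\le h\le h_2$, and

$$\|X^\perp-\hat X^\perp\|\le\kappa h,\qquad\|U-\hat U\|\le h/\kappa,\qquad\|U\|_\infty\le2\delta.\tag{12}$$

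Both $\|X\|$ and $\|\Pi\hat X\|$ are at most $Ch_2$. Lemma A.4 applies to the true and clipped states, with $m\le Ch$ and $\Delta\le Ch/\kappa$. It gives $\|E-\hat E\|\le C\delta h^3/\kappa$, so

$$\dot X_l=(DN(X))_l+O(\delta^{1-o(1)}h^3).\tag{13}$$

Since $h^2/p=o(1)$, Lemma A.7 gives $\dot h\ge c_0h^3$. Hence $\int h^3ds\le h/c_0$ and $\int h^2ds\le CL$, and the stage ends before $s_1^+$.

We check that (12) improves. The other channels are not clipped, so $\|N(X)^\perp-N(\Pi\hat X)^\perp\|\le C\kappa^3h^3$ for large $p$. Integration gives

$$\|X^\perp-\hat X^\perp\|\le(C\kappa^3+o(1))h .$$

Lemma A.4 gives $\|V-\hat V\|\le Ch^3$, so $\|U-\hat U\|\le Ch$.

For the last condition, Cauchy–Schwarz gives

$$\|g-\hat g\|_1\le C(\|c-\hat c\|\|X\|+\|\hat c\|\Delta)\le Ch^2h_2/\kappa .$$

With (F3), this yields $\|V\|_\infty\le\delta+Ch^2h_2/(\kappa\sqrt p)$. Its integral over the stage is $O(\delta/(\kappa L))=o(\delta)$.

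For small $\kappa$, all three conditions hold strictly, and $h$ reaches $h_2$ at some time $s_2$. At that time

$$\|X^\perp\|\le(C\kappa^3+o(1))h,\qquad 1-\mathcal L\le C\|X\|^4/p^2=o(1).$$

Since the loss is nonincreasing, acquisition has not yet occurred.

Let $S(X_l)$ be the expression (3), evaluated at the current amplitudes. On the balanced cone it is smooth and homogeneous of degree $-2$, with gradient $O(h^{-3})$. Its derivative along (2) is $-1$. By (13), its derivative along the true flow is $-1+O(\delta^{1-o(1)})$. Stage 1 gives $s_1+S(X_l(s_1))=s_*+O(\delta^{1-o(1)})$. Finally, $S(X_l(s_2))\le Ch_2^{-2}=CL^4\delta/k$. Therefore

$$s_2=s_*+O(\delta^{1-o(1)}).\tag{14}$$

**Stage 3: alignment.** Put $\zeta(s)=2\alpha^2|y_l|^2x_l/\sqrt p$, and define

$$\partial_s\varphi_s(w)=\operatorname{Im}\big(\bar\zeta e^{i(w-\varphi_s(w))}\big),\qquad\varphi_{s_2}=0,\qquad e_a=\alpha u_a-\varphi_s(w_a).$$

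The point $z=e^{i(w-\varphi_s(w))}$ solves $\dot z=(\zeta-\bar\zeta z^2)/2$. The flow of this Riccati equation consists of automorphisms of the disc.

Continue from $s_2$ while $\min(\rho,\rho')\le(1-\varepsilon/4)\sqrt p$ and

$$\|X^\perp\|\le\kappa h,\qquad\chi\le\kappa,\qquad\|e\|_\infty\le1.\tag{15}$$

These conditions hold strictly at $s_2$, by Stage 2 and Lemma A.8. By (F2), $g$ differs from the leader's part of $N(X)$ by at most $C\kappa^2h^3$ in $\ell^1$. With (F3) and $h\le2\sqrt p$, this gives, uniformly in $a$,

$$\alpha\dot u_a=\operatorname{Im}(\bar\zeta z_{al})+O\big((\kappa^2+\chi)h^3/\sqrt p\big).\tag{16}$$

Applying $J$ gives

$$\dot x_m=\alpha_m\alpha|y_l|^2\big(x_l\langle z_m\bar z_l\rangle-\bar x_l\langle z_mz_l\rangle\big),$$

up to a vector of Euclidean norm $O((\kappa^2+\chi)h^3)$. Since $\langle z_l\rangle=x_l/\sqrt p$, we obtain

$$\big|\dot x_l-\alpha^2|y_l|^2x_l(1-|x_l|^2/p)\big|+\|\dot X^\perp\|\le C(\kappa^2+\chi)h^3.\tag{17}$$

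For small $\kappa$, Lemma A.7 again gives $\dot h\ge c_0h^3$. Thus $\int h^3ds\le h/c_0\le C\sqrt p$. It follows that $\int|\zeta|\,ds\le C$, so $|\varphi_s|,|\varphi_s'|\le C$.

Lemma A.8 now gives $\chi\le C\|e\|_\infty+o(1)$. By (16), $\|e\|_\infty$ grows at rate at most $C(\|e\|_\infty+\kappa^2+o(1))h^3/\sqrt p$, from an initial value of $O(\delta)$. Grönwall's inequality gives $\|e\|_\infty+\chi\le C\kappa^2+o(1)$. Integrating (17) then gives $\|X^\perp\|\le(C\kappa^2+o(1))h$. For small $\kappa$, the conditions (15) therefore persist.

Within time $Ch_2^{-2}\le\delta^{1-o(1)}$, both $\rho$ and $\rho'$ are at least $(1-\varepsilon/4)\sqrt p$. Using the leading feature alone then gives $\mathcal L\le1-(1-\varepsilon/4)^4\le\varepsilon$. Acquisition thus occurs during Stage 3, where balance and (15) make $l_*$ the winner.

By (14) and $s_*\ge2/(BL)$, the relative error in the acquisition time is at most $\delta^{1-o(1)}\le(k/p)^{1/4}$. Since $\eta$ in Lemma A.2 is arbitrary, the conclusions hold with high probability. □

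### A.6 Theorem 2

*Proof.* By (4), $(k/p)^{1/4}\log k\to0$. Theorem 1 and (8) therefore give

$$4p^2/(k^2\tau_{\rm acq})=\max_l\Lambda_l+o(1)$$

in probability, and the winner is the maximiser with high probability. Part (i) is the law of the point with the largest first coordinate in the Poisson process of Lemma A.1.

For fixed $k$, the $\Lambda_l$ converge to $k-1$ independent variables with laws given by (6). By dominated convergence, each satisfies $\Pr(\Lambda_l\le\lambda)\sim C_l\lambda^2$ as $\lambda\to0$, with $C_l>0$. Multiplying these probabilities at $\lambda=4/t$ proves (ii). □

### A.7 Theorem 3

*Proof.* Let $x_l,y_l$ denote initial values, and put $s=s_*/2$. Lemma A.1 gives $s=(2+o(1))/\log k$. By (9), all squared amplitudes of $\Xi$ are $O(\log k)$ up to time $s$. By (2), each amplitude therefore grows by at most a constant factor. Taylor's formula gives, for the $x$-components,

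$$\Xi^x_l(s)=(1+s\alpha_l^2)x_l+s\,\xi_l+O\big(s^2(|x_l|+|y_l|)^5\big),\qquad \xi_l=\alpha_l^2x_l(|y_l|^2-1).\tag{18}$$

By the uniform convergence of moments in Appendix A.1 and Chebyshev's inequality, $\sum_l(1+|x_l|+|y_l|)^{10}\le Ck$ with high probability. Hence the remainder in (18) has norm $O(s^2\sqrt k)$. It also follows that $\|\Xi(s)-X(0)\|\le Cs\sqrt k$, which is the upper bound.

Put $n=\lfloor k/2\rfloor$ and $H(f)=(f_{i+j-1})_{i,j=1}^n$. Then $\|H(f)\|_F\le\sqrt n\|f\|$. A geometric sequence has Hankel rank one, and its product with a quadratic polynomial has Hankel rank at most three. For every $\theta$, it follows that

$$\operatorname{rank}H\big((x_l(\theta)-(1+s\alpha_l^2)x_l)_l\big)\le4p.\tag{19}$$

We show that $H=H(\xi)$ is far from every matrix of this rank. The variables $|x_l|^2(|y_l|^2-1)^2$ have means $1+o(1)$, bounded variances and uniformly vanishing covariances. By Chebyshev's inequality, $\|H\|_F^2\ge ck^2$ with high probability.

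Next, $\mathbb E\operatorname{tr}(HH^\dagger)^2$ is a sum of $n^4$ terms $\mathbb E\,\xi_{l_1}\bar\xi_{l_2}\xi_{l_3}\bar\xi_{l_4}$ with $l_1+l_3=l_2+l_4$. Only $O(k^3)$ of them have a repeated index, and each of these is bounded.

For distinct indices, expand the four factors $x_{l_j}$ as sums over residues. A residue that occurs exactly once or exactly twice carries a nonzero frequency, so its term has mean zero. Only the terms with all four residues equal survive. Therefore

$$\mathbb E\,x_{l_1}\bar x_{l_2}x_{l_3}\bar x_{l_4}=\frac1p .$$

The independent factor $\mathbb E\prod_j(|y_{l_j}|^2-1)$ is $o(1)$ uniformly, by convergence of moments. Since $k/p\to\infty$,

$$\mathbb E\operatorname{tr}(HH^\dagger)^2=O(k^3)+o(k^4/p)=o(k^4/p).$$

By Cauchy–Schwarz, the $4p$ largest squared singular values of $H$ sum to at most $\big(4p\operatorname{tr}(HH^\dagger)^2\big)^{1/2}$. This is $o(k^2)$ in probability. By the Eckart–Young theorem, $H$ is at Frobenius distance at least $ck$ from every matrix of rank at most $4p$.

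Combining this with (18) and (19) gives, simultaneously for all $\theta$,

$$\|x(\theta)-\Xi^x(s)\|\ge\frac{csk}{\sqrt n}-Cs^2\sqrt k\ge\frac{c'\sqrt k}{\log k}.\qquad\square$$
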